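# A Short Convergence Proof for Discretization-Optimization Methods in Semilinear Elliptic Relaxed Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxed optimal control of a monotone semilinear elliptic equation on a polyhedral domain, with finitely many integral state constraints. The data have subcritical polynomial growth in the state, and the cost and constraints may contain its gradient. Chryssoverghi, Coletsos, Geiser and Kokkinis analyzed a penalized conditional descent method for this problem, on a fixed or a progressively refined finite element mesh. They proved that its accumulation points are admissible and extremal, for the discrete or the continuous problem respectively, when the penalty multipliers stay bounded. They also proved that the multipliers stay bounded if the limit is admissible and no admissible abnormal extremal exists. We give a simpler proof under the same assumptions. The difference quotient of the state along a segment of controls solves a monotone equation that remains meaningful at step length zero. One continuity lemma, applied first to the state and then to this quotient, shows that the difference quotients of the functionals are continuous on a compact set comprising all meshes and the continuous problem. The theorem follows without elliptic regularity, remainder estimates or adjoint states.

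**Keywords.** Optimal control, semilinear elliptic equations, state constraints, relaxed controls, finite elements, penalized conditional descent, difference quotients, monotone operators.

## 1 Introduction

We study a control problem governed by a semilinear elliptic equation, monotone in the state, with integral constraints on the state and its gradient. The problem is not assumed convex, and the controls are Young measures. Chryssoverghi, Coletsos, Geiser and Kokkinis [7] discretize it by finite elements and solve it by a conditional descent method with quadratic penalties and Armijo steps. Their main result, [7, Theorem 4.1], concerns polyhedral domains and data of subcritical growth. It says that limits of the computed controls are admissible and extremal if the penalty multipliers are bounded, and it gives a criterion for this boundedness. We prove all three parts of it as Theorem 4.1 below. Their limit theorems for optimal and extremal discrete controls, [7, Theorems 3.4 and 3.5], are obtained on the way.

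The proof in [7], the only one known to us, has three preparatory layers.

- The continuous functionals are shown to be continuous and differentiable. This uses Hölder and $L^\infty$ estimates (see [3]), an expansion with remainders, and the continuity of the adjoint state.
- The same properties are asserted for each discrete problem, by parallel arguments.
- The two are linked by a consistency lemma, which bounds the discrete states and adjoints, extracts weak limits and identifies them.

We replace these layers by one statement, Theorem 3.1. Let $G^n$ be a functional on the $n$-th mesh, with $n=\infty$ denoting the continuous problem. Then

$$\frac{G^n(r+t(s-r))-G^n(r)}{t}$$

extends continuously to the compact set of all $(n,r,s,t)$, including $n=\infty$ and $t=0$. The reason is that the state and its difference quotient solve equations of the same monotone type, so that one lemma serves for both. Uniform continuity then bounds the Armijo steps from below, and continuity at $n=\infty$ carries the optimality conditions to the limit.

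The ingredients have earlier sources. The algorithm, its multipliers and their normalization are those of [7]; see [6], [8] for predecessors, and [10] for the general theory of consistent approximations. Treating a derivative as the value at $t=0$ of a continuous difference quotient, together with the notation $\phi^{[1]}$ and the chain rule used in (4.2), is taken from Bertram, Glöckner and Neeb [2]. Passing to the problem solved by the difference quotients is a familiar device in the sensitivity analysis of variational inequalities, see [1], [5]. Lemma 3.1 is the classical Galerkin argument for strongly monotone operators (see [9], [13]) with a parameter added, and the Armijo argument is standard. Our contribution is to combine these ideas, with the mesh index and the step length as parameters of a single equation. For relaxed controls, see [11], [12].

## 2 The continuous optimal control problem

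Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $U\subset\mathbb R^\nu$ be compact and nonempty. Put $V:=H_0^1(\Omega)$, with norm $\|\cdot\|_1$, and

$$a(y,v):=\sum_{i,j=1}^d\int_\Omega a_{ij}\,\partial_i y\,\partial_j v\,dx .$$

A function is called *Carathéodory* if it is measurable in $x$ and jointly continuous in its other variables.

Let $R$ be the set of *relaxed controls*, that is, weakly measurable maps $r$ from $\Omega$ to the probability measures on $U$. We write

$$\phi(x,r(x)):=\int_U\phi(x,u)\,r(x)(du),$$

which is affine in $r$, and we usually omit $x$. With the weak star topology of $L^1(\Omega;C(U))^*$, the set $R$ is convex, compact and metrizable [12, Chapter IV]. Convergence $r_k\to r$ means that $\int_\Omega\phi(x,r_k)\,dx\to\int_\Omega\phi(x,r)\,dx$ for every Carathéodory $\phi$ with $\max_u|\phi(\cdot,u)|\in L^1(\Omega)$. By density, it suffices to test with $\phi\in C(\bar\Omega\times U)$.

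Given $f(x,y,u)$ and $g_m(x,y,y',u)$ for $m=0,\dots,q$, where $y\in\mathbb R$ and $y'\in\mathbb R^d$, set

$$F(y,r;v):=\int_\Omega f(y,r)\,v\,dx,\qquad I_m(y,r):=\int_\Omega g_m(y,\nabla y,r)\,dx .$$

The state $y_r\in V$ is defined by

$$a(y_r,v)+F(y_r,r;v)=0\qquad\forall v\in V. \tag{2.1}$$

Its existence and uniqueness are proved in Section 3. With $G_m(r):=I_m(y_r,r)$, **Problem $P$** consists in minimizing $G_0$ over the *admissible* controls, namely those $r\in R$ with

$$G_m(r)=0\quad(1\le m\le p),\qquad G_m(r)\le0\quad(p<m\le q). \tag{2.2}$$

For $r,s\in R$ and $t\in[0,1]$, we write

$$r_t:=r+t(s-r),\qquad DG_m(r,s-r):=\lim_{t\to0^+}\frac{G_m(r_t)-G_m(r)}{t}.$$

Let $\Lambda$ be the compact set of all $\mu\in\mathbb R^{q+1}$ such that $\mu_0\ge0$, $\mu_m\ge0$ for $m>p$, and $\sum_m|\mu_m|=1$. A control $r\in R$ is *extremal* if, for some $\mu\in\Lambda$,

$$\sum_{m=0}^q\mu_m DG_m(r,s-r)\ge0\quad\forall s\in R,\qquad \mu_mG_m(r)=0\quad(m>p). \tag{2.3}$$

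It is *abnormal extremal* if one can take $\mu_0=0$.

The following assumptions hold throughout.

**Assumptions 2.1** The coefficients $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic. Thus $a$ is bounded, and $a(v,v)\ge\kappa\|v\|_1^2$ on $V$ for some $\kappa>0$.

**Assumptions 2.2** The functions $f,f_y,g_m,g_{my},g_{my'}$ are Carathéodory, and

$$|f|\le C(1+|y|^{\rho-1}),\qquad 0\le f_y\le C(1+|y|^{\rho-2}),\qquad |g_m|\le C(1+|y|^\rho+|y'|^2),$$

$$|g_{my}|\le C\big(1+|y|^{\rho-1}+|y'|^{2(\rho-1)/\rho}\big),\qquad |g_{my'}|\le C\big(1+|y|^{\rho/2}+|y'|\big),$$

where $2\le\rho<\infty$, and $\rho<2d/(d-2)$ if $d\ge3$.

These are Assumptions 2.1 and 3.1 of [7]. Exponents $\rho<2$ are also listed there, on the stated understanding that the bounds persist when $\rho$ is increased (so that $f_y$ is then bounded). Hence $\rho\ge2$ is no restriction. By the Rellich-Kondrachov theorem, the injection $V\subset L^\rho(\Omega)$ is compact.

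For a $C^1$ function $\phi$ on a Euclidean space, define the continuous function

$$\phi^{[1]}(\xi,\eta,t):=\int_0^1\nabla\phi(\xi+\tau t\eta)\cdot\eta\,d\tau .$$

It satisfies

$$\phi(\xi+t\eta)=\phi(\xi)+t\,\phi^{[1]}(\xi,\eta,t),\qquad \phi^{[1]}(\xi,\eta,0)=\nabla\phi(\xi)\cdot\eta. \tag{2.4}$$

For fixed $(x,u)$, we apply this to $f$ as a function of $y$ and to $g_m$ as a function of $(y,y')$, and we put

$$F^{[1]}(y,w,t,r;v):=\int_\Omega f^{[1]}(y,w,t,r)\,v\,dx,$$

$$I_m^{[1]}(y,w,t,r):=\int_\Omega g_m^{[1]}\big((y,\nabla y),(w,\nabla w),t,r\big)\,dx .$$

The next statement is the usual continuity property of integral functionals (compare [7, Proposition 2.1]).

**Proposition 2.1** *The functionals $F$, $F^{[1]}$, $I_m$, $I_m^{[1]}$ are finite and jointly continuous in $y,w\in V$, $v\in L^\rho(\Omega)$, $t\in[0,1]$ and $r\in R$.*

**Proof.** Each integrand is a Carathéodory function $\phi(x,t,\xi,u)$, where $\xi=(y,y',w,w',v)$. Put

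$$N(\xi):=1+|y|^\rho+|w|^\rho+|v|^\rho+|y'|^2+|w'|^2 .$$

On the segment from $(y,y')$ to $(y+w,y'+w')$, Assumptions 2.2 give, with a new constant,

$$|f|,\,|g_{my}|\le CN^{1-1/\rho},\qquad |f_y|\le CN^{1-2/\rho},\qquad |g_m|\le CN,\qquad |g_{my'}|\le CN^{1/2}.$$

Since $|v|,|w|\le N^{1/\rho}$ and $|w'|\le N^{1/2}$, we have $|\phi|\le 2CN$ in all four cases.

Now let the arguments converge, and let $\xi_k(x)$ and $\xi(x)$ be the corresponding vectors. It suffices to prove convergence along some subsequence of any given subsequence. A convergent sequence in a Lebesgue space has a subsequence that converges a.e. and is dominated in that space [4, Theorem 4.9]. We may thus suppose that $\xi_k\to\xi$ a.e., and that the $N(\xi_k)$ have a common integrable bound.

Put $\phi_k(x,u):=\phi(x,t_k,\xi_k(x),u)$ and $\phi_\infty(x,u):=\phi(x,t,\xi(x),u)$. Then

$$\Big|\int_\Omega[\phi_k(x,r_k)-\phi_\infty(x,r)]\,dx\Big|\le\int_\Omega\max_{u\in U}|\phi_k-\phi_\infty|\,dx+\Big|\int_\Omega[\phi_\infty(x,r_k)-\phi_\infty(x,r)]\,dx\Big| .$$

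The maximum tends to zero a.e. because $U$ is compact, so the first term tends to zero by dominated convergence. The second does so because $r_k\to r$. ∎

## 3 Discretizations and behavior in the limit

From now on $\Omega$ is a polyhedron, as in [7]. For each $n\in\mathbb N$, take a conforming partition of $\bar\Omega$ into simplices, the family being shape regular with mesh size $h^n\to0$. Let $V^n\subset V$ consist of the continuous elementwise affine functions, and let $R^n\subset R$ consist of the elementwise constant controls. The set $R^n$ is convex. It is also compact, being homeomorphic to a finite power of the set of probability measures on $U$.

We include the continuous problem by setting $V^\infty:=V$ and $R^\infty:=R$. The index $n$ then ranges over the compact metrizable space $\bar{\mathbb N}:=\mathbb N\cup\{\infty\}$, whose finite points are isolated.

**Proposition 3.1** *Let $n_k\to n$ in $\bar{\mathbb N}$. Then $V^{n_k}\subset V^n$ for large $k$. Every $v\in V^n$ is a strong limit of elements $v_k\in V^{n_k}$, and every $s\in R^n$ is a limit of controls $s_k\in R^{n_k}$.*

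**Proof.** Only the approximation statements, for $n=\infty$ and finite $n_k$, need proof. The nodal interpolants of a function in $C_c^\infty(\Omega)$ converge to it in $V$ [9, Chapter 3], and such functions are dense in $V$. For the controls, let $s_k$ be the mean value of $s$ on each element. If $\phi\in C(\bar\Omega\times U)$ has modulus of continuity $\omega$, then on each element $E$

$$\Big|\int_E[\phi(x,s_k)-\phi(x,s)]\,dx\Big|=\frac1{|E|}\Big|\int_E\!\int_E[\phi(x,s(\tilde x))-\phi(\tilde x,s(\tilde x))]\,d\tilde x\,dx\Big|\le|E|\,\omega(h^{n_k}).$$

Summing over the elements gives $s_k\to s$. ∎

We use the Browder-Minty theorem in the following form [13, Theorem 26.A]: a continuous, strongly monotone map from a real separable Hilbert space to its dual is bijective.

**Lemma 3.1** *Let $\Pi$ be a metric space. Let $B:\Pi\times V\times L^\rho(\Omega)\to\mathbb R$ be continuous, linear in its last argument, and monotone in the sense that*

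$$B(\pi,y,y-\tilde y)\ge B(\pi,\tilde y,y-\tilde y)\qquad\forall\pi\in\Pi,\ \ y,\tilde y\in V .$$

*Then, for each $(n,\pi)\in\bar{\mathbb N}\times\Pi$, there is exactly one $y\in V^n$ such that*

$$T(\pi,y,v):=a(y,v)+B(\pi,y,v)=0\qquad\forall v\in V^n,$$

*and the map $(n,\pi)\mapsto y$ is continuous into $V$.*

**Proof.** The map $y\mapsto T(\pi,y,\cdot)$ from $V^n$ to its dual is strongly monotone with constant $\kappa$. It is continuous because $B$ is continuous and the unit ball of $V$ is relatively compact in $L^\rho(\Omega)$. This gives existence and uniqueness.

Let $(n_k,\pi_k)\to(n,\pi)$, with solutions $y_k$ and $y$. Choose $v_k\in V^{n_k}$ with $v_k\to y$. Put $e_k:=(y_k-v_k)/\|y_k-v_k\|_1\in V^{n_k}$, or $e_k:=0$ if $y_k=v_k$. Strong monotonicity and the equation for $y_k$ give

$$\kappa\|y_k-v_k\|_1\le T(\pi_k,y_k,e_k)-T(\pi_k,v_k,e_k)=-T(\pi_k,v_k,e_k).$$

Every subsequence has a further subsequence along which $e_k$ converges to some $e\in V^n$, weakly in $V$ and strongly in $L^\rho(\Omega)$. Along it, the right side tends to $-T(\pi,y,e)=0$. Hence $y_k-v_k\to0$, and so $y_k\to y$. ∎

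Since $f$ is nondecreasing in $y$, the lemma applies with $\Pi=R$ and $B(r,y,v)=F(y,r;v)$. For all $n\in\bar{\mathbb N}$ and $r\in R$, there is therefore a unique state $y_r^n\in V^n$ with

$$a(y_r^n,v)+F(y_r^n,r;v)=0\qquad\forall v\in V^n, \tag{3.1}$$

and it depends continuously on $(n,r)$. Put $G_m^n(r):=I_m(y_r^n,r)$, so that $G_m^\infty=G_m$.

The following theorem is the key step.

**Theorem 3.1** *The function $(n,r)\mapsto G_m^n(r)$ is continuous on $\bar{\mathbb N}\times R$. Moreover, there is a function $Q_m^n(r,s,t)$, continuous in $(n,r,s,t)$ on the compact space*

$$X:=\bar{\mathbb N}\times R\times R\times[0,1],$$

*such that*

$$G_m^n(r_t)=G_m^n(r)+t\,Q_m^n(r,s,t). \tag{3.2}$$

*In particular, $DG_m^n(r,s-r)=Q_m^n(r,s,0)$ exists and is continuous in $(n,r,s)$.*

**Proof.** The first statement follows from the continuity of $y_r^n$ and $I_m$.

For a parameter $\pi=(y,r,s,t)\in V\times R\times R\times[0,1]$, consider the following equation for $w\in V^n$:

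$$a(w,v)+F^{[1]}(y,w,t,r_t;v)+F(y,s;v)-F(y,r;v)=0\qquad\forall v\in V^n. \tag{3.3}$$

The function $f^{[1]}(y,w,t,u)$ equals $[f(y+tw,u)-f(y,u)]/t$ if $t>0$, and $f_y(y,u)w$ if $t=0$. In both cases it is nondecreasing in $w$. Also, $r_t$ is continuous in $(r,s,t)$. By Proposition 2.1, Lemma 3.1 therefore applies to (3.3). Taking $y=y_r^n$, we obtain a solution $w$ that is continuous on $X$ with values in $V$.

Multiply (3.3) by $t$ and add (3.1). Since $F$ is affine in the control, (2.4) gives

$$0=a(y+tw,v)+F(y,r_t;v)+tF^{[1]}(y,w,t,r_t;v)=a(y+tw,v)+F(y+tw,r_t;v)$$

for all $v\in V^n$. By uniqueness, $y^n_{r_t}=y+tw$. In the same way,

$$G_m^n(r_t)=I_m(y+tw,r_t)=I_m(y,r)+t\big[I_m^{[1]}(y,w,t,r_t)+I_m(y,s)-I_m(y,r)\big].$$

Define $Q_m^n(r,s,t)$ as the expression in brackets. It is continuous by Proposition 2.1. ∎

For $n\in\bar{\mathbb N}$ and $\varepsilon\in\mathbb R^q$, let **Problem $P^n(\varepsilon)$** be Problem $P$ with $R$, $G_0$ and $G_m$ $(m\ge1)$ replaced by $R^n$, $G_0^n$ and $G_m^n-\varepsilon_m$. Its admissible, extremal and abnormal extremal controls are defined by the same replacements in (2.2) and (2.3). Thus $P=P^\infty(0)$.

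Given perturbations $\varepsilon^n\in\mathbb R^q$, two discrete problems are considered in [7]. One is $P_b^n:=P^n(\varepsilon^n)$. The other is $P_a^n$, in which the equality constraints of $P_b^n$ become $|G_m^n(r)|\le\varepsilon_m^n$.

**Lemma 3.2** *Let $n_k\to n$ in $\bar{\mathbb N}$, $\varepsilon^k\to\varepsilon$ in $\mathbb R^q$, $\mu^k\to\mu$ in $\Lambda$, and $\beta_k\to0$. Let $r_k\in R^{n_k}$ converge to $r$ and satisfy*

$$\sum_{m=0}^q\mu_m^kDG_m^{n_k}(r_k,s-r_k)\ge-\beta_k\quad\forall s\in R^{n_k},\qquad \mu_m^k\,[G_m^{n_k}(r_k)-\varepsilon_m^k]\ge0\quad(m>p). \tag{3.4}$$

*If $r$ is admissible for $P^n(\varepsilon)$, then it is extremal for $P^n(\varepsilon)$ with multipliers $\mu$.*

**Proof.** Given $s\in R^n$, insert into (3.4) controls $s_k\in R^{n_k}$ converging to $s$. By Theorem 3.1, the limit inequalities are

$$\sum_m\mu_mDG_m^n(r,s-r)\ge0,\qquad \mu_m[G_m^n(r)-\varepsilon_m]\ge0\quad(m>p).$$

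The last products are also nonpositive, by admissibility, and so they vanish. ∎

The two limit theorems of [7, Section 3] follow at once. They are not needed in Section 4.

**Theorem 3.2** *Suppose that $\varepsilon^n\to0$.*

*(i) Let $r^n$ be optimal for $P_a^n$. If some optimal control $\tilde r$ of $P$ is the limit of controls $\tilde r^n$ admissible for $P_a^n$, then all accumulation points of $(r^n)$ are optimal for $P$.*

*(ii) If $r^n$ is admissible and extremal for $P_b^n$, then all accumulation points of $(r^n)$ are admissible and extremal for $P$.*

**Proof.** In both cases an accumulation point $r$ is admissible, by Theorem 3.1. In (i), the inequality $G_0^n(r^n)\le G_0^n(\tilde r^n)$ gives $G_0(r)\le G_0(\tilde r)$. In (ii), extract a convergent subsequence of multipliers and apply Lemma 3.2 with $\beta_k=0$. ∎

**Remark.** For $P_b^n$, the perturbations chosen in [7] are the constraint violations of a control minimizing the sum of squared violations over $R^n$. They tend to zero if $P$ is feasible. Indeed, by Theorem 3.1 this sum already tends to zero along the approximations of an admissible control given by Proposition 3.1.

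## 4 Discrete relaxed penalized conditional descent methods

The method of [7] has two versions.

**Version A.** The finite index $n$ is fixed and $\varepsilon:=\varepsilon^n$, which may be arbitrary. The *target problem* is $P_b^n$.

**Version B.** The partitions are nested, so that $R^n\subset R^{n+1}$. The index $n$ increases during the iterations, and $\varepsilon:=0$. The *target problem* is $P$.

Fix $b,c\in(0,1)$ and numbers $\zeta_k\in(0,1]$. Fix also positive numbers $\beta^l$ and $M_m^l$ such that $\beta^l\to0$ and $M_m^l\to\infty$ as $l\to\infty$. For $\gamma\in\mathbb R^{q+1}$, define the constraint violations

$$\theta_m(\gamma):=\gamma_m-\varepsilon_m\quad(1\le m\le p),\qquad\theta_m(\gamma):=\max(0,\gamma_m-\varepsilon_m)\quad(p<m\le q).$$

Write $G^n:=(G_0^n,\dots,G_q^n)$ and $Q^n:=(Q_0^n,\dots,Q_q^n)$. The penalized functionals are

$$G^{nl}(r):=\Psi_l(G^n(r)),\qquad \Psi_l(\gamma):=\gamma_0+\frac12\sum_{m=1}^qM_m^l\,\theta_m(\gamma)^2 . \tag{4.1}$$

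The function $\Psi_l$ is $C^1$, with $\nabla\Psi_l=(1,M_1^l\theta_1,\dots,M_q^l\theta_q)$. By (3.2) and (2.4),

$$G^{nl}(r_t)=G^{nl}(r)+t\,K_l(n,r,s,t),\qquad K_l(n,r,s,t):=\Psi_l^{[1]}\big(G^n(r),Q^n(r,s,t),t\big). \tag{4.2}$$

Thus $K_l$ is continuous on $X$, and

$$DG^{nl}(r,s-r)=K_l(n,r,s,0)=\nabla\Psi_l(G^n(r))\cdot DG^n(r,s-r). \tag{4.3}$$

**Algorithm**

*Step 1.* Start with $k=0$, $l=1$, a finite index $n$ and a control $r_0\in R^n$.

*Step 2.* Let $s_k$ minimize $DG^{nl}(r_k,s-r_k)$ over $s\in R^n$, and let $d_k$ be the minimum value.

*Step 3.* If $|d_k|\le\beta^l$, record
$$r^l:=r_k,\qquad n_l:=n,\qquad \lambda^l:=\nabla\Psi_l(G^n(r_k)),$$
increase $l$ by one, in Version B increase $n$ by one as well, and return to Step 2.

*Step 4.* Otherwise, let $\alpha_k$ be the largest $\alpha\in(0,1]$ of the form $c^j\zeta_k$, $j\in\mathbb Z$, for which

$$G^{nl}(r_k+\alpha(s_k-r_k))-G^{nl}(r_k)\le\alpha\,b\,d_k. \tag{4.4}$$

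*Step 5.* Take any $r_{k+1}\in R^n$ with $G^{nl}(r_{k+1})\le G^{nl}(r_k+\alpha_k(s_k-r_k))$. Increase $k$ by one and return to Step 2.

Here $\lambda_0^l=1$, and $\lambda_m^l=M_m^l\,\theta_m(G^{n_l}(r^l))$ for $m\ge1$ are the multipliers of [7, (4.6)].

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, with $\Omega$ and its partitions as in Section 3. In both versions the Algorithm is well defined and $l\to\infty$. Let $(r^l)_{l\in L}$ be a subsequence converging in $R$ to a control $r$.*

*(i) In Version B, if $(\lambda^l)_{l\in L}$ is bounded, then $r$ is admissible and extremal for $P$.*

*(ii) In Version A, if $(\lambda^l)_{l\in L}$ is bounded, then $r$ is admissible and extremal for $P_b^n$.*

*(iii) In either version, if $r$ is admissible for the target problem, then it is extremal for it. If, in addition, that problem has no admissible abnormal extremal control, then $(\lambda^l)_{l\in L}$ is bounded.*

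**Proof.** *Each stage $l$ is finite.* The minimum in Step 2 is attained by compactness, and the choice $s=r_k$ shows that $d_k\le0$. Fix $l$. Since $K_l$ is uniformly continuous on $X$, there is $\delta\in(0,1]$ such that

$$K_l(n,r,s,t)\le K_l(n,r,s,0)+(1-b)\beta^l$$

at all points of $X$ with $t\le\delta$. Step 4 is reached only when $d_k<-\beta^l$, and then

$$K_l(n,r_k,s_k,t)\le d_k+(1-b)\beta^l\le b\,d_k\qquad(0\le t\le\delta).$$

By (4.2), every $\alpha\in(0,\delta]$ thus satisfies (4.4). One of the numbers $c^j\zeta_k$ lies in $(c\delta,\delta]$, so $\alpha_k$ exists and exceeds $c\delta$. Each passage through Steps 4 and 5 therefore lowers $G^{nl}$ by at least $bc\delta\beta^l$. As $n$ does not change within a stage and $G^{nl}$ is bounded, there are only finitely many such passages. Hence $l\to\infty$.

*Proof of (iii).* We have $n_l\to n_*$, where $n_*=n$ in Version A and $n_*=\infty$ in Version B. The target problem is $P^{n_*}(\varepsilon)$. Put

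$$\mu^l:=\lambda^l\Big/\sum_{m=0}^q|\lambda_m^l|\ \in\Lambda .$$

The denominator is at least $1$, so Steps 2 and 3, together with (4.3), give

$$\sum_{m=0}^q\mu_m^lDG_m^{n_l}(r^l,s-r^l)\ge-\beta^l\qquad\forall s\in R^{n_l}.$$

For $m>p$, the product $\mu_m^l[G_m^{n_l}(r^l)-\varepsilon_m]$ is a positive multiple of $\theta_m(G^{n_l}(r^l))^2$. Thus (3.4) holds.

If $r$ is admissible, Lemma 3.2 shows that it is extremal, with any accumulation point of $(\mu^l)_{l\in L}$ in the compact set $\Lambda$ as multipliers. If $(\lambda^l)_{l\in L}$ is unbounded, one of these accumulation points has $\mu_0=0$, and $r$ is then abnormal. This proves (iii).

*Proof of (i) and (ii).* We have $r\in R^{n_*}$, since this set is closed. If $(\lambda^l)_{l\in L}$ is bounded, Theorem 3.1 gives

$$\theta_m(G^{n_*}(r))=\lim_{l\in L}\lambda_m^l/M_m^l=0,\qquad m=1,\dots,q.$$

So $r$ is admissible, and it is extremal by (iii). ∎

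**Remark.** The printed statement of [7, Theorem 4.1(i)] uses the words "weakly extremal classical", which are not defined there. The conclusion announced in its abstract and derived in its proof is the relaxed extremality (2.3), as proved above.

**Remark.** For fixed $l$ and $\varepsilon$, neither $\delta$ nor the bound on $G^{nl}$ depends on $n$. The number of iterations in that stage is therefore bounded independently of the mesh and of the starting control.

## 5 The Hamiltonian form

Adjoint states were not needed above, but they are used in [7] to compute derivatives and to express extremality as a minimum principle. For completeness, we recover these formulas from (3.3).

**Proposition 5.1** *Let $n\in\bar{\mathbb N}$, $r\in R^n$, $\mu\in\mathbb R^{q+1}$, $y:=y_r^n$ and $g:=\sum_m\mu_mg_m$. There is a unique $z\in V^n$ such that*

$$a(v,z)+\int_\Omega f_y(y,r)\,vz\,dx=\int_\Omega\big[g_y(y,\nabla y,r)\,v+g_{y'}(y,\nabla y,r)\cdot\nabla v\big]dx\qquad\forall v\in V^n. \tag{5.1}$$

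*With $H(x,u):=g(x,y(x),\nabla y(x),u)-z(x)f(x,y(x),u)$, we have*

$$\sum_{m=0}^q\mu_mDG_m^n(r,s-r)=\int_\Omega[H(x,s)-H(x,r)]\,dx. \tag{5.2}$$

*This expression is nonnegative for all $s\in R^n$ if and only if*

- *for $n=\infty$: $\ H(x,r(x))=\min_{u\in U}H(x,u)$ a.e. in $\Omega$;*
- *for $n<\infty$: $\ \int_EH(x,r)\,dx=\min_{u\in U}\int_EH(x,u)\,dx$ on every element $E$.*

**Proof.** Equation (5.1) reads

$$a(v,z)+F^{[1]}(y,v,0,r;z)=\sum_m\mu_mI_m^{[1]}(y,v,0,r).$$

The left side is a coercive bilinear form and the right side is a linear form. Both are continuous by Proposition 2.1, so the Lax-Milgram theorem gives a unique $z$.

Let $w$ solve (3.3) with $t=0$. Taking $v=w$ in (5.1) and $v=z$ in (3.3), we find

$$\sum_m\mu_mI_m^{[1]}(y,w,0,r)=F(y,r;z)-F(y,s;z).$$

Inserting this into the definition of $Q_m^n(r,s,0)$ gives (5.2).

Either minimum condition makes (5.2) nonnegative, by integration. For the converse, let $s$ be the Dirac measure at $u\in U$ on a set $E$, and let $s=r$ elsewhere. If $n<\infty$, take $E$ to be an element. If $n=\infty$, let $E$ range over all measurable sets and $u$ over a countable dense subset of $U$, and use the continuity of $H$ in $u$. ∎
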